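# Causally Fair Feature Selection under Random Base Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature that is independent of the sensitive attribute given the admissible attributes is commonly declared causally fair. This inference rests on faithfulness, which gives no guarantee at any fixed sample size. We replace faithfulness by a small random shift in the base rates of the admissible attributes. We assume that the sensitive attribute is exogenous, that each admissible value has probability at least $\kappa$ given its causes, and that its intercept is then perturbed uniformly in $[-\sigma,\sigma]$. The graph, the hidden confounders and all other mechanisms are unknown and arbitrary.

The task is to drop $k$ of $n$ features so that, with probability $1-\delta$, every classifier in a given class has causal disparity below $\eta$. The selector may abstain when no set of that size passes the exact independence test. For bounded sensitive and admissible domains, bounded VC dimension, and small $\kappa,\eta,\delta$, we prove that the worst-case sample complexity is

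$$\left(\binom nk\Big/\sigma\delta\right)^{\Theta(\kappa^{-1/2}\log(1/\eta))}.$$

With $\operatorname{polylog}(1/\eta)$ sources that differ only in independently drawn base rates, and with the other parameters fixed, $(1+k\log n)\operatorname{poly}(1/\eta)$ rows suffice. Finally, in every finite model, almost every choice of intercepts for all variables, hidden ones included, yields the composition axiom, even for engineered features. This justifies group testing with exact tests and gives a unique maximal representation that passes the independence test.

## 1 Introduction

Classifiers that allocate credit, jobs or medical care are trained on features collected from many sources. Some of these features transmit the influence of a sensitive attribute $S$. Interventional fairness [20] permits such influence only through designated admissible attributes $\mathbf A$, such as the type of loan requested. Galhotra, Shanmugam, Sattigeri and Varshney [7] proposed enforcing it during data integration, without knowing the causal graph. Their main rule keeps a feature if it is conditionally independent of $S$ given some admissible attributes. They test features in groups to reduce the number of tests.

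The rule infers the absence of an effect from the absence of an association. A hidden common cause of $\mathbf A$ and a feature can cancel the association and leave the effect in place. Faithfulness excludes exact cancellation, but a finite sample cannot distinguish exact from near cancellation, so no uniform guarantee follows [17]. Assuming that all dependencies are strong restores a guarantee [27], but excludes a large fraction of linear Gaussian models [25]. Features computed from other features can also violate faithfulness by construction.

*Our goal is to determine what a passed independence test proves about causal fairness, and how much data the proof takes.* We let an adversary choose the causal model and then randomize one intercept for each value of each admissible attribute. In the loan example, each loan type becomes slightly more or less popular overall. The relative odds with which different applicants choose it remain under the adversary's control.

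This small amount of randomness is enough because sending an intercept to infinity is an intervention. The observed disparity and the causal disparity are therefore two values of one analytic function. If the causal value is large, the function cannot be tiny at most base rates.

| Approach | Condition that controls cancellation | Guarantee |
|---|---|---|
| Fair feature selection [7] | Faithfulness | Needs exact tests |
| Typical faithfulness [4, 13] | All mechanisms generic | No rate |
| Strong faithfulness [27] | All dependencies bounded below | Uniform, given that bound |
| **This paper** | Overlap and random admissible base rates | Sample exponent, up to a constant factor |

*Table 1: Ways to justify causal conclusions from independence tests.*

The first three contributions below assume an exogenous sensitive attribute, overlap, and random admissible base rates (Section 3).

- We bound the probability that a fixed unfair classifier looks nearly fair. The bound does not depend on the number of features, the number of hidden variables or the graph (Theorem 1).
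- We determine the worst-case sample complexity of fair feature selection from one source, up to a constant factor in the exponent, for bounded attribute domains and VC dimension (Theorems 2 and 3). The lower bound applies to every algorithm.
- We show that a few sources, differing only in base rates, reduce the dependence on the feature count to $k\log n$. The guarantee then covers all classifiers at once, including those tuned to satisfy parity (Theorem 4). With too few sources, such tuning can hide a large causal disparity (Proposition 5).
- For finite models with generic base rates on *all* variables, we prove the composition axiom without faithfulness (Theorem 6). With exogeneity, overlap and exact tests, this establishes the soundness of the selection rule of [7] for arbitrary mechanisms and engineered features.

## 2 Preliminaries

This section fixes the causal model, the perturbation and the two notions of disparity. Logarithms are natural unless a base is shown, and $C$ denotes a sufficiently large absolute constant.

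### 2.1 Causal Models

A *model* consists of variables $V_1,\dots,V_\ell$ in causal order, with values in standard Borel spaces, and kernels $p_j(\cdot\mid v_{<j})$. We call $v_{<j}$ the *history* of $V_j$. The observed variables include:

- a finite-valued sensitive attribute $S$, possibly a tuple;
- admissible attributes $\mathbf A=(A_1,\dots,A_m)$, where $m\ge1$ and each takes finitely many values, at least two;
- features $\mathbf X=(X_1,\dots,X_n)$.

Any other variable may be hidden. We write $q$ for the number of joint values of $(S,\mathbf A)$. The intervention $\mathrm{do}(s,a)$ replaces the kernels of $S$ and $\mathbf A$ by point masses at $s$ and $a$.

**Base rates.** An *offset* $(\theta_b)_b$ changes the kernel of a finite-valued variable to

$$p^\theta(b\mid h)=\frac{e^{\theta_b}\,p(b\mid h)}{\sum_{b'}e^{\theta_{b'}}\,p(b'\mid h)}.$$

The same offset applies at every history $h$, and no parametric form is imposed on $p$. We write $\theta$ for the collection of offsets and $\mathbb E_\theta$ for expectation in the shifted model. Until Section 4.5, only admissible attributes have offsets.

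### 2.2 Causal Fairness

A *classifier* is a measurable function $f$ of the observed variables with values in $[0,1]$, read as the probability of a positive decision.

**Definition 1 (Causal disparity).**

$$\Delta(f)=\max_{s,s',a}\big|\mathbb E[f\mid \mathrm{do}(s,a)]-\mathbb E[f\mid \mathrm{do}(s',a)]\big|.$$

Causal fairness in the sense of [7] is $\Delta(f)=0$. Offsets on admissible attributes do not affect $\Delta(f)$.

**Definition 2 (Observed disparity).** Fix $B\subseteq[m]$ and $s,s',a$, and let $I=\mathbf 1[\mathbf A_B=a_B]$. Put

$$G_\theta=\mathbb E_\theta[fI\mid s]\,\mathbb E_\theta[I\mid s']-\mathbb E_\theta[fI\mid s']\,\mathbb E_\theta[I\mid s],\tag{1}$$

and let $\Gamma_\theta(f,B)=\max_{s,s',a}|G_\theta|$.

Thus $G_\theta$ is the gap between two groups within a stratum, multiplied by the two stratum probabilities. If $\mathbf T\perp S\mid\mathbf A_B$, then $\Gamma_\theta(f,B)=0$ for every classifier $f$ that depends only on $\mathbf T$.

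We use the following standard bound, with the usual measurability conditions.

**Fact 1** ([22, Theorem 6.8]). For a class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\ge1$, a sample of size $C(v+\log(1/\beta))/\epsilon^2$ estimates all means within $\epsilon$ with probability at least $1-\beta$.

## 3 Problem Statement

We now state the assumptions and the selection task. The selector is not given the causal order, the kernels, the hidden variables or the offsets.

**Assumption 1 (Exogeneity).** $S=V_1$, and each value of $S$ has positive probability.

Conditioning on $S$ is then the same as intervening on it. The proofs in [7] also take sensitive attributes to have no parents.

**Assumption 2 (Overlap).** Before the shift, each value of each admissible attribute has probability at least $\kappa>0$ at every history, including its hidden part.

Necessarily $\kappa\le1/2$.

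**Assumption 3 (Random base rates).** After the model is fixed, the offsets $\theta_{i,b}$ of the admissible attributes are drawn independently and uniformly from $[-\sigma,\sigma]$, where $0<\sigma\le1$.

We call the set of possible $\theta$ the *cube*.

Fix $0\le k<n$ and $\eta,\delta\in(0,1)$. A *candidate* is a set $\mathbf T$ of $n-k$ features, so there are $M=\binom nk$ candidates. Each has a known class $\mathcal F_{\mathbf T}$ of $\{0,1\}$-valued functions of $\mathbf T$. The classes have VC dimension at most $v$ and are fixed before $\theta$ is drawn.

**Definition 3.** A candidate $\mathbf T$ is *$\eta$-fair* if $\Delta(f)<\eta$ for every $f\in\mathcal F_{\mathbf T}$.

A downstream learner may choose a different member of $\mathcal F_{\mathbf T}$ for each value of $\mathbf A$, by any method. If $\mathbf T$ is $\eta$-fair, the resulting classifier still has causal disparity below $\eta$.

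**Problem 1.** Given $N$ independent observational rows from each sensitive group, return a candidate or abstain. The following must hold for every model satisfying Assumptions 1 and 2.

- *Soundness.* The probability of returning a candidate that is not $\eta$-fair is at most $\delta$. This probability includes the draw of $\theta$.
- *Completeness.* At every $\theta$ in the cube where some candidate satisfies $\mathbf T\perp S\mid\mathbf A_B$ for some $B$, the probability of abstaining is at most $\delta$.

**Problem intuition.** Let $S,A,X$ be binary and let $U$ be a hidden fair coin. Suppose that $\Pr(A=1\mid S,U)$ is $1/4$ when $U=0$ and $1/2$ when $U=1$. Let

$$\Pr(X=1\mid S,A,U)=\tfrac12\big(1+S\,A\,h(U)\big),\qquad h(0)=1,\quad h(1)=-\tfrac12.$$

Then $X\perp S\mid A$ exactly, because $\frac14h(0)+\frac12h(1)=0$. Nevertheless $\Delta(X)=1/8$. Doubling everyone's odds of $A=1$ changes the two probabilities to $2/5$ and $2/3$, and the cancellation disappears. The question is how well an adversary with unlimited hidden variables can sustain a near cancellation over a range of base rates.

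## 4 Solution Approach

We give the algorithm, analyze it, and prove that its sample exponent is optimal up to a constant factor. We then turn to several sources and to group testing. Three auxiliary lemmas are proved in Section 7.

### 4.1 Algorithm

The algorithm applies a thresholded version of the first-phase test of [7] to whole candidates. It accepts $r\ge1$ data sources, and $r=1$ until Section 4.4. Let $\widehat\Gamma$ be obtained from (1) by using empirical means.

> **Algorithm 1: BaseSel**
>
> **Input:** $N$ rows per group from each source, and a threshold $\epsilon$.
>
> 1. For each candidate $\mathbf T$ and each $B\subseteq[m]$, check whether $\widehat\Gamma(f,B)\le\epsilon/2$ for all $f\in\mathcal F_{\mathbf T}$ in every source.
> 2. Return the first candidate that passes for some $B$. If none passes, abstain.

Multiplying a class by a fixed indicator does not increase its VC dimension. Suppose that

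$$N\ge C\,\frac{v+\log(Mqr/\delta)}{\epsilon^2}.\tag{2}$$

By Fact 1 and a union bound, with probability at least $1-\delta/2$ all means in (1) are estimated within $\epsilon/8$. On that event every $\widehat\Gamma$ is within $\epsilon/2$ of its population value. This gives completeness. For soundness, it remains to show that unfair candidates have observed disparity above $\epsilon$.

### 4.2 Theoretical Analysis

The first lemma places the observed and causal disparities on one bounded analytic function. Let $\mathbb H=\{z:\operatorname{Re}z>0\}$, and define

$$L=e^2/\kappa-1,\qquad z(x)=2\sqrt{1+Le^{-x}}-1.$$

**Lemma 1.** Under Assumptions 1 and 2, fix $f,B,s,s',a$ and a point $\theta^0$ of the cube. Obtain $\theta(x)$ by adding $x$ to each of the $m$ coordinates $\theta^0_{i,a_i}$. There is an analytic function $F$ on $\mathbb H$ such that $|F|\le1$,

$$F(1)=\frac{\mathbb E[f\mid\mathrm{do}(s,a)]-\mathbb E[f\mid\mathrm{do}(s',a)]}{2\cdot18^{2m}},$$

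and $|F(z(x))|\le|G_{\theta(x)}|$ for every real $x$.

*Proof.* Let $\rho_i$ be the probability under $\theta^0$ that $A_i=a_i$, given its history. Then $\rho_i\ge e^{-2}\kappa$, so $\omega_i=1/\rho_i-1$ lies in $[0,L]$. Define

$$W_t=\prod_{i=1}^m\frac{(1+\omega_i)\,t^{\mathbf 1[A_i\ne a_i]}}{1+t\omega_i},$$

with $t^0=1$. At $t=e^{-x}$, this is the density of the model $\theta(x)$ with respect to the model $\theta^0$. At $t=0$, it is $\prod_i\mathbf 1[A_i=a_i]/\rho_i$, the density of the intervention $\mathrm{do}(a)$.

For $z\in\mathbb H$, put $\zeta=(z+1)/2$ and $t=(\zeta^2-1)/L$. Then $\operatorname{Re}\zeta>1/2$. For $\omega=uL$ with $u\in[0,1]$, we have $1+t\omega=1-u+u\zeta^2$, and hence

$$\operatorname{Re}\big[(1+t\omega)\bar\zeta\,\big]=(1-u+u|\zeta|^2)\operatorname{Re}\zeta\ge\tfrac18.$$

It follows that

$$|1+t\omega|\ge\frac1{8|\zeta|},\qquad \frac{1+|t|\omega}{|1+t\omega|}\le1+\frac2{|1+t\omega|}\le18|\zeta|.\tag{3}$$

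By the first inequality, $W_t$ is analytic in $z$ and is bounded on compact subsets of $\mathbb H$, uniformly over histories. Therefore $\mathbb E_{\theta^0}[gW_t\mid s]$ is analytic in $z$ for every bounded $g$.

Given the history of $A_i$, the modulus of the $i$th factor of $W_t$ has expectation $(1+|t|\omega_i)/|1+t\omega_i|$. Factors earlier in the causal order are determined by that history. Integrating in reverse causal order and using (3) gives

$$\mathbb E_{\theta^0}\big[\,|W_t|\mid s\big]\le(18|\zeta|)^m.$$

Define $\widetilde G(z)$ by replacing each mean $\mathbb E_\theta[g\mid\cdot\,]$ in (1) with $\mathbb E_{\theta^0}[gW_t\mid\cdot\,]$. Then $|\widetilde G(z)|\le2(18|\zeta|)^{2m}$ and $\widetilde G(z(x))=G_{\theta(x)}$. At $z=1$ we have $t=0$, and $I=1$ under the intervention. By Assumption 1, $\widetilde G(1)$ is the difference of the two interventional means.

Take $F=\widetilde G/(2(18\zeta)^{2m})$. The last claim holds because $\zeta>1$ at $z=z(x)$. ∎

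The next lemma is an inequality of Cartan–Remez type; compare [14]. We prove this version to obtain the dependence on $R$ explicitly.

**Lemma 2.** Let $F$ be analytic on $\mathbb H$, with $|F|\le1$ and $|F(1)|\ge e^{-\Lambda}$ for some $\Lambda>0$. For $R\ge1$ and $\epsilon>0$, the set $\{z\in[1,R]:|F(z)|\le\epsilon\}$ has Lebesgue measure at most $7R\,\epsilon^{1/(4R\Lambda)}$.

From now on, let

$$d=\frac{24}{\sqrt\kappa}\Big(6m+\log\frac2\eta\Big).$$

**Theorem 1.** Under Assumptions 1–3, fix a classifier $f$ with $\Delta(f)\ge\eta$, and fix $s,s',a$ attaining $\Delta(f)$. For every $B\subseteq[m]$ and $\epsilon>0$,

$$\Pr_\theta\big[\Gamma_\theta(f,B)\le\epsilon\big]\le\Pr_\theta\big[|G_\theta|\le\epsilon\big]\le\frac{28m}{\sigma}\,\epsilon^{1/d}.$$

*Proof.* The first inequality is immediate. For the second, fix $\theta^0$ in the cube and apply Lemma 2 to the function of Lemma 1. Since $18^2<e^6$, we may take $\Lambda=6m+\log(2/\eta)$. Take $R=6/\sqrt\kappa$, so that $4R\Lambda=d$.

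For $x\in[0,2]$ we have $z(x)\in[1,R]$. Put $y=Le^{-x}$. As $\kappa\le1/2$, we have $y\ge0.93/\kappa$, and so

$$|z'(x)|=\frac y{\sqrt{1+y}}\ge\frac3{4\sqrt\kappa}.$$

Consequently $\{x\in[0,2]:|G_{\theta(x)}|\le\epsilon\}$ has measure at most $56\,\epsilon^{1/d}$.

Now condition on all offsets other than the $m$ coordinates $\theta_{i,a_i}$. Every point of $[-\sigma,\sigma]^m$ has the form $w+x(1,\dots,1)$, where $x\in[0,2\sigma]$ and $w$ lies on one of the $m$ faces having a coordinate equal to $-\sigma$. On each face this parametrization has Jacobian one in absolute value. The bad set therefore has volume at most $m(2\sigma)^{m-1}\cdot56\,\epsilon^{1/d}$. Divide by $(2\sigma)^m$. ∎

**Theorem 2 (Upper bound).** Under Assumptions 1–3, BaseSel solves Problem 1 from one source whenever

$$N\ge C\Big(v+\log\frac{Mq}\delta\Big)\left(\frac{56\,m\,2^mM}{\sigma\delta}\right)^{2d}.$$

*Proof.* Use the threshold $\epsilon=(\sigma\delta/(56m2^mM))^d$, for which (2) holds. For each candidate that is not $\eta$-fair, choose a witness $f\in\mathcal F_{\mathbf T}$ with $\Delta(f)\ge\eta$. This choice does not depend on $\theta$.

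Apply Theorem 1 to the at most $2^mM$ pairs of a witness and a set $B$. With probability at least $1-\delta/2$, all of them have $\Gamma_\theta(f,B)>\epsilon$. If the estimates are also accurate, BaseSel rejects every candidate that is not $\eta$-fair. ∎

### 4.3 Lower Bound

Both the factor $\kappa^{-1/2}\log(1/\eta)$ in the exponent and the factor $M$ in the base are necessary. The construction uses one hidden variable that can produce a high-order cancellation at any base rate in a range.

**Lemma 3.** Let $0<\kappa\le1/8$ and let $d_0\ge1$ be an integer. There are numbers $\omega_0,\dots,\omega_{d_0}\in[1,1/\kappa-1]$, a random variable $U$ on $\{0,\dots,d_0\}$, and $Z\in[1,e^{4d_0\sqrt\kappa}]$ with the following property. For any $t_1,\dots,t_{d_0}\ge1$, some function $h$ with $|h|\le1$ satisfies

$$\mathbb E\,\frac{h(U)}{1+t\omega_U}=\frac1Z\cdot\frac{\prod_{l=1}^{d_0}(1-t/t_l)}{\prod_{u=0}^{d_0}(1+t\omega_u)}\qquad\text{for all }t\ge0.\tag{4}$$

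In particular, $\mathbb E\,h(U)=1/Z$.

**Theorem 3 (Lower bound).** Let $\kappa\le1/8$, $\eta\le1/10$ and $\delta\le1/24$. For all $0\le k<n$ and $0<\sigma\le1$, there are finite feature domains and classes $\mathcal F_{\mathbf T}$ for which every solution of Problem 1 needs

$$N\ge\left(\frac M{12\sigma\delta}\right)^{d_0},\qquad d_0=\left\lfloor\frac{\log(1/(2\eta))}{4\sqrt\kappa}\right\rfloor\ge1.$$

This holds with binary $S$, one binary admissible attribute, and one classifier in each class.

*Proof.* *The admissible attribute.* Take $U$ and $\omega$ from Lemma 3, with $U$ hidden and independent of $S$. Let $\Pr(A=1\mid S,U)=1/(1+\omega_U)$, which lies in $[\kappa,1/2]$. After the shift this probability is $1/(1+t\omega_U)$, where $t=e^{-\phi}$ and $\phi=\theta_1-\theta_0$.

The density of $\phi$ is at least $1/(4\sigma)$ on $[-\sigma,0]$. In that interval, assign each candidate $\mathbf T$ its own window of length $12\sigma\delta/M$, with disjoint interiors. The windows have total probability at least $3\delta$. Let $t_{\mathbf T}\ge1$ be the value of $t$ at the center of the window of $\mathbf T$. Obtain $h_{\mathbf T}$ from Lemma 3 with every $t_l$ equal to $t_{\mathbf T}$.

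*The features.* Given $(S,U,A)$, draw independent hidden bits $\xi_{\mathbf T}$ with

$$\Pr(\xi_{\mathbf T}=1\mid S,U,A)=\tfrac12\big(1+S\,A\,h_{\mathbf T}(U)\big).$$

Independently for each $\mathbf T$, split $\xi_{\mathbf T}$ into $n-k$ bits that are uniform subject to having parity $\xi_{\mathbf T}$. Give one share to each feature in $\mathbf T$. A feature is the list of shares it receives. Let $\mathcal F_{\mathbf T}$ contain only the parity function that recovers $\xi_{\mathbf T}$.

That function has causal disparity $1/(2Z)\ge\eta$. Hence no candidate is $\eta$-fair, and any output other than abstention is an error.

*Indistinguishability.* Fix $\theta$ with $\phi$ in the window of $\mathbf T$. Then $|1-t/t_{\mathbf T}|\le12\sigma\delta/M$. The features in $\mathbf T$ hold all shares of $\xi_{\mathbf T}$. They miss at least one share of every other bit, so their remaining contents are independent uniform bits.

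In group $S=0$, the features in $\mathbf T$ are uniform and independent of $A$. In group $S=1$, the law of $(A,\mathbf T)$ differs from that product law in total variation by

$$\gamma=\frac12\left|\mathbb E\,\frac{h_{\mathbf T}(U)}{1+t\omega_U}\right|\le\frac12\left(\frac{12\sigma\delta}M\right)^{d_0},$$

where we used (4).

Build a second model with the same mechanisms for $S,U,A$. In it, draw $\mathbf T$ uniformly and independently of them. Then draw the other features from their conditional law given $(S,A,\mathbf T)$ in the first model at this $\theta$, defined arbitrarily on null configurations. At this $\theta$, the samples from the two models are within total variation $N\gamma$.

The second model has $\mathbf T\perp S\mid A$, so the selector returns a candidate there with probability at least $1-\delta$. It does so in the first model with probability at least $1-\delta-N\gamma$. Integrating over the windows, soundness forces $1-\delta-N\bar\gamma\le1/3$, where $\bar\gamma$ is the displayed upper bound on $\gamma$. Thus $N\bar\gamma\ge1/2$, which is the claim. ∎

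**Remark.** In the second model, $S$ does not cause $\mathbf T$ at all. The lower bound therefore survives if completeness is required only for candidates that both pass the test and are unaffected by $S$.

**Complexity.** For bounded $q$ and $v$, and in the parameter range of Theorem 3, the two theorems give worst-case sample complexity

$$\left(\binom nk\Big/\sigma\delta\right)^{\Theta(\kappa^{-1/2}\log(1/\eta))}.$$

For fixed $k,\kappa,\eta$, this is polynomial in $n$, $1/\sigma$ and $1/\delta$. The case $k=0$ is the audit of a given feature set.

### 4.4 Integrating Several Sources

The lower bound works because each unfair candidate can hide at its own base rate. Several sources remove that freedom. Suppose that $r$ sources share one model and have independent offsets $\theta^1,\dots,\theta^r$, each drawn as in Assumption 3. Completeness now refers to a pair $(\mathbf T,B)$ whose independence holds in every source.

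Let $D=\sum_i(|\operatorname{dom}A_i|-1)$ be the number of free offsets, and put

$$\epsilon_*=\frac13\Big(\frac\sigma{56m}\Big)^d,\qquad J=\Big\lceil3\Big(6m+\log\frac4{\epsilon_*}\Big)\Big\rceil.$$

Note that $J=O(d\log(2m/\sigma))$.

**Theorem 4.** Under Assumptions 1–3, let $r\ge C\big(\binom{J+D}D+\log(1/\delta)\big)$. With probability at least $1-\delta/2$, simultaneously for all measurable classifiers $f$ and all $B\subseteq[m]$,

$$\max_{l\le r}\Gamma_{\theta^l}(f,B)\le\epsilon_*\quad\Longrightarrow\quad\Delta(f)<\eta.\tag{5}$$

Consequently, BaseSel with threshold $\epsilon_*$ solves the multi-source version of Problem 1 whenever (2) holds with $\epsilon=\epsilon_*$.

*Proof.* We first approximate every function $\theta\mapsto G_\theta$ by a polynomial. Relative to the unshifted model, the shifted model has density

$$\prod_i\frac{e^{\theta_{i,A_i}}}{\sum_be^{\theta_{i,b}}\,p_i(b\mid h_i)},$$

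where $p_i$ and $h_i$ here denote the kernel and history of $A_i$. Allow complex offsets of modulus at most $3/2$. Each denominator has real part at least $\cos(3/2)\sum_b|e^{\theta_{i,b}}|\,p_i(b\mid h_i)$, and $\cos(3/2)>1/18$. Integrating in reverse causal order, as in Lemma 1, shows that $G_\theta$ is analytic there and that $|G_\theta|\le2\cdot18^{2m}$.

For $\theta$ in the cube, apply Cauchy's estimate to $w\mapsto G_{w\theta}$ on $|w|\le3/2$. The Taylor polynomial $P$ of $G$ at zero, of total degree $J$, satisfies

$$|G_\theta-P(\theta)|\le4\cdot18^{2m}(2/3)^J\le\epsilon_*.$$

Like $G$, this polynomial depends only on $D$ differences of offsets.

Polynomials of degree at most $J$ in $D$ variables form a vector space of dimension $K=\binom{J+D}D$. A set $\{|P|>2\epsilon_*\}$ is a union of two positivity sets of members of that space. The family of such sets therefore has VC dimension $O(K)$. Apply Fact 1 with accuracy $1/4$. With probability at least $1-\delta/2$, the points $\theta^1,\dots,\theta^r$ meet every set in the family that has probability at least $1/2$.

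On this event, take any $f$ with $\Delta(f)\ge\eta$, any $B$, and $s,s',a$ attaining $\Delta(f)$. Theorem 1 gives $\Pr_\theta[|G_\theta|>3\epsilon_*]\ge1/2$. Hence $\{|P|>2\epsilon_*\}$ has probability at least $1/2$ and contains some $\theta^l$. At that point $|G_{\theta^l}|>\epsilon_*$. This proves (5), and the last claim follows from Section 4.1. ∎

**Complexity.** Fix $q,\kappa,\sigma,\delta$. Then $O(\log^D(2/\eta))$ sources and $(v+k\log n)\operatorname{poly}(1/\eta)$ rows suffice. The number of sources does not depend on the features or the classifier class.

Because (5) covers all classifiers at once, it also covers those produced by data repair or constrained training. For such methods, several sources are necessary.

**Proposition 5.** Let $\kappa\le1/64$ and $r\ge1$. There is a model with binary $S$ and $A$, satisfying Assumptions 1 and 2, with the following property. For any $r$ offsets in the cube, some classifier has $\Gamma_{\theta^l}(f,\{1\})=0$ in every source and $\Delta(f)\ge\frac12e^{-12r\sqrt\kappa}$.

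*Proof.* Apply Lemma 3 with $8\kappa$ in place of $\kappa$ and $d_0=r$. Take $U$ independent of $S$, let $\Pr(A=1\mid S,U)=1/(1+8\omega_U)\in[\kappa,1/2]$, and let the only feature be $X=(S,U)$.

In source $l$ this probability becomes $1/(1+t_l\omega_U)$ with $t_l\ge8e^{-2}>1$. Take the function $h$ for these $t_l$, and put $f=(1+SAh(U))/2$. By (4), $f$ has mean $1/2$ in every group and stratum of every source. Its causal disparity is $1/(2Z)\ge\frac12e^{-4r\sqrt{8\kappa}}\ge\frac12e^{-12r\sqrt\kappa}$. ∎

For one binary admissible attribute, fixed $\sigma$ and $\delta$, $\kappa\le1/64$ and $\eta\le1/10$, the number of sources needed for a guarantee of the form (5) is therefore $\Theta(\kappa^{-1/2}\log(1/\eta))$.

### 4.5 Group Testing

Group testing requires that a group pass exactly when all its members pass. One direction always holds. The other is the composition axiom, which [7] obtains from faithfulness. We show that generic base rates also supply it.

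In this subsection, **all variables are finite-valued and all have offsets, including hidden variables**. Tests are exact. Kernels may contain zeros and may be deterministic. Whether an event has positive probability does not depend on $\theta$.

Fix events $E,E'$ of positive probability. We build a tree whose nodes are pairs $(u,u')$ of prefixes of equal length $j$, starting from the empty pair. At a node, compare the law of $V_{j+1}$ given $(V_{\le j}=u,E)$ with its law given $(V_{\le j}=u',E')$.

- If the laws agree at every $\theta$, the node is *tied*. Its children are $(ub,u'b)$ for $b$ in the common support.
- Otherwise, its children are $(ub,u'b')$ for all $b,b'$ in the respective supports.

The leaves are pairs of full configurations, which we call *linked*. They do not depend on $\theta$.

**Lemma 4.** A real function $f$ satisfies $\mathbb E_\theta[f\mid E]=\mathbb E_\theta[f\mid E']$ for all $\theta$ if and only if it takes equal values on the two members of every linked pair.

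Call a structural representation of a model *canonical* if $V_j=\psi_j(p_j^\theta(\cdot\mid V_{<j}),U_j)$, where the noises $U_j$ are independent and $\psi_j(\pi,U_j)$ has law $\pi$ for every $\pi$. Inverse-CDF sampling and Gumbel-max sampling [15] are examples.

**Theorem 6.** For every finite model, the following hold at all $\theta$ outside a Lebesgue-null set.

1. For all functions $f,g,W,Z$ of the variables, $f\perp W\mid Z$ and $g\perp W\mid Z$ imply $(f,g)\perp W\mid Z$.
2. Under Assumptions 1 and 2, suppose that each function $f_i$ satisfies $f_i\perp S\mid\mathbf A_{B_i}$ for some $B_i$. Then every classifier built from $\mathbf A$ and the $f_i$ has zero causal disparity at *every* offset. In every canonical representation, its values under $\mathrm{do}(s,a)$ and $\mathrm{do}(s',a)$ with the same noise agree almost surely.
3. Under Assumptions 1 and 2, there is a function $\Phi(\mathbf A,\mathbf X)$, not depending on $\theta$, such that $f(\mathbf A,\mathbf X)\perp S\mid\mathbf A$ if and only if $f$ is a function of $\Phi$.

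*Proof.* For events $H,E,E'$, with $E$ and $E'$ of positive probability, the difference $\Pr_\theta(H\mid E)-\Pr_\theta(H\mid E')$ is real-analytic in $\theta$. It either vanishes identically or has a null zero set. There are finitely many triples of events, so we can discard all these null sets. Any conditional independence that holds at a remaining $\theta$ then holds at every $\theta$.

*Part 1.* Take $E=\{W=w,Z=z\}$ and $E'=\{W=w',Z=z\}$, both of positive probability. Lemma 4, applied to each indicator $\mathbf 1[f=c]$, shows that $f$ agrees on linked pairs. So does $g$, and hence so does $(f,g)$. The converse direction of Lemma 4 shows that $(f,g)$ has the same law given $E$ and given $E'$.

*Part 2.* The independence of $f_i$ holds at all offsets. Send $\theta_{1,a_1},\dots,\theta_{m,a_m}$ to infinity. By overlap, the admissible kernels converge to point masses at $a$. Thus $f_i$ has the same law under $\mathrm{do}(s,a)$ and $\mathrm{do}(s',a)$, for all values of the other offsets.

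Apply Lemma 4 in the model intervened at $a$, with $E=\{S=s\}$ and $E'=\{S=s'\}$. It shows that $f_i$ agrees on the linked pairs of that model. The root has the single child $(s,s')$. Below it, the laws being compared are the kernels themselves.

Run a canonical representation twice with the same noise, once from $s$ and once from $s'$. At a tied node the kernels agree, so both runs produce the same next value. At any other node, every possible pair of next values gives a child. The runs therefore almost surely form a linked pair. They agree on $\mathbf A$ and on every $f_i$, which proves both claims.

*Part 3.* Collect the linked pairs for all events $E=\{S=s,\mathbf A=a\}$ and $E'=\{S=s',\mathbf A=a\}$. Their projections to $(\mathbf A,\mathbf X)$ generate an equivalence relation. Let $\Phi$ map a value to its class, and apply Lemma 4 to the indicators $\mathbf 1[f=c]$. ∎

**Corollary 7.** In a finite model satisfying Assumptions 1 and 2, at almost every $\theta$ and with exact tests, the two-phase rule SeqSel of [7] is sound. That is, the Bayes posterior of the target $Y$ given $\mathbf A$ and the selected features is causally fair. Moreover, for fixed $W$ and $Z$, recursive halving finds the $k$ features that fail $X_i\perp W\mid Z$ with at most $1+2k\lceil\log_2n\rceil$ tests.

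*Proof.* SeqSel first selects the set $\mathbf C_1$ of features independent of $S$ given some subset of $\mathbf A$. It then selects the set $\mathbf C_2$ of remaining features that are individually independent of $Y$ given $(\mathbf A,\mathbf C_1)$. Part 1 gives $\mathbf C_2\perp Y\mid\mathbf A,\mathbf C_1$. The posterior is therefore almost surely a function of $(\mathbf A,\mathbf C_1)$. By overlap this remains true under each $\mathrm{do}(s,a)$, so Part 2 applies.

By Part 1, a group fails only if it contains a failing feature. At most $k$ groups are split at each level, and each split costs two tests. ∎

**Remark (Robustness).** Suppose a classifier $f(\mathbf A,\mathbf X)$, possibly randomized by a repair procedure, has $\Gamma_\theta(f,[m])=0$ on a set of offsets of positive measure. Analyticity and Lemma 4 show that $f$ is a function of $\Phi$. In this setting, restricting to $\Phi$ is the only way for a fixed classifier to keep exact conditional parity under all small base-rate shifts.

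**Remark (Scope).** Theorem 6 does not assert faithfulness. If a hidden switch activates only one edge of a chain $S\to X_1\to X_2$ at a time, then $X_2\perp S$ at every offset. Offsets on hidden variables are also needed. If $S$ is binary and $U$ is an unperturbed hidden fair coin, then $U$ and $S\oplus U$ are each independent of $S$ but jointly determine it.

## 5 Related Work

Salimi et al. [20] introduced interventional fairness. Galhotra et al. [7] introduced the selection problem, the independence rule and the use of group tests studied here. Later methods work from partially known graphs [6, 28] or bound unfairness through sensitivity analysis [21]. We know of no earlier sample complexity bounds for this problem with an unknown graph, hidden confounding and only base rates randomized.

Meek [13] and Boeken, Forré and Mooij [4] show that faithfulness is typical when all mechanisms vary. Our null-set argument follows their use of polynomial and analytic zero sets. Uhler et al. [25] study the volume of near cancellations in linear Gaussian models. Boege [3] surveys and extends sufficient conditions for composition, which include Gaussianity and total positivity. Theorem 6 gives a condition available within the base-rate family of every finite network, including families with no faithful member.

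Our perturbation is a form of smoothed analysis [24]. Randomizing only biases or external fields has been used in learning theory [5, 9]. Multiplying everyone's odds by a common factor is Kennedy's incremental intervention [10], and the limit that removes selection is related to identification at infinity [8]. The lower bound combines Chebyshev moment matching, as used in [26], with standard secret sharing [2].

Invariance across environments is an established route to causal conclusions [16]. Singh et al. [23] use causal graphs to obtain fairness under shift, while Lechner et al. [12] show that no nonconstant representation keeps demographic parity under unrestricted shifts. Relations between parity and counterfactual fairness [11] appear in [1, 18]. Part 2 of Theorem 6 derives counterfactual invariance, with admissible attributes held fixed, for all canonical representations at once.

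## 6 Conclusion

With an exogenous sensitive attribute and overlap, slightly random admissible base rates turn an independence test into a finite-sample certificate of causal fairness, even under hidden confounding. For one source we determined the sample exponent up to a constant factor. A few sources make the dependence on the number of candidates logarithmic and extend the certificate to all classifiers. In finite models, generic base rates on every variable also justify group testing.

The guarantees are averages over base rates and can fail at a particular one. The constants in the upper bounds are too large for direct use, and BaseSel searches over all candidates. Sharper constants, efficient selection and continuous admissible attributes remain open.

## References

[1] J. R. Anthis and V. Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. NeurIPS, 2023.

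[2] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO, 1988.

[3] T. Boege. On the intersection and composition properties of conditional independence. arXiv:2504.11978.

[4] P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[5] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. 2025.

[6] Y. Chikahara. Fairness under graph uncertainty: Achieving interventional fairness with partially known causal graphs over clusters of variables. arXiv:2602.23611.

[7] S. Galhotra, K. Shanmugam, P. Sattigeri and K. R. Varshney. Causal feature selection for algorithmic fairness. SIGMOD, 2022. arXiv:2006.06053.

[8] J. Heckman. Varieties of selection bias. American Economic Review, 1990.

[9] A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.

[10] E. H. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. JASA, 2019.

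[11] M. Kusner, J. Loftus, C. Russell and R. Silva. Counterfactual fairness. NeurIPS, 2017.

[12] T. Lechner, S. Ben-David, S. Agarwal and N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483.

[13] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

[14] F. Nazarov, M. Sodin and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. Israel Journal of Mathematics, 2003.

[15] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.

[16] J. Peters, P. Bühlmann and N. Meinshausen. Causal inference by using invariant prediction. JRSS B, 2016.

[17] J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. Biometrika, 2003.

[18] L. Rosenblatt and R. T. Witter. Counterfactual fairness is basically demographic parity. AAAI, 2023.

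[19] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

[20] B. Salimi, L. Rodriguez, B. Howe and D. Suciu. Interventional fairness: Causal database repair for algorithmic fairness. SIGMOD, 2019.

[21] M. Schröder, D. Frauen and S. Feuerriegel. Causal fairness under unobserved confounding: A neural sensitivity framework. ICLR, 2024.

[22] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[23] H. Singh, R. Singh, V. Mhasawade and R. Chunara. Fairness violations and mitigation under covariate shift. FAccT, 2021.

[24] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. JACM, 2004.

[25] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. Annals of Statistics, 2013.

[26] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

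[27] J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. UAI, 2003.

[28] A. Zuo, Y. Li, S. Wei and M. Gong. Interventional fairness on partially known causal graphs: A constrained optimization approach. ICLR, 2024.

## 7 Proofs

### 7.1 Proof of Lemma 2

A nonzero analytic function bounded by one is the product of the Blaschke product of its zeros and a zero-free analytic function bounded by one [19, Theorem 17.9]. Transferred to $\mathbb H$, this gives

$$\Psi:=-\log|F|=h+\sum_jg_{a_j},\qquad g_a(z)=\log\left|\frac{z+\bar a}{z-a}\right|,$$

where $h\ge0$ is harmonic and the $a_j$ are the zeros of $F$, with multiplicity. We claim that each nonzero summand $g$ satisfies

$$\int_1^R\exp\Big(\frac{g(z)}{4R\,g(1)}\Big)\,dz\le7R.\tag{6}$$

For $g=h$, this follows from Harnack's inequality $h(z)\le z\,h(1)$ for real $z\ge1$.

For $g=g_a$, let $\alpha=\operatorname{Re}a$ and $y(z)=4z\alpha/|z+a|^2$. For real $z\ge1$ we have $2g(z)=-\log(1-y(z))$ and $y(z)\le z\,y(1)$. The elementary inequalities

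$$y\le-\log(1-y)\le y\big(1-\log(1-y)\big),\qquad0\le y<1,$$

give $g(z)/g(1)\le R(1+2g(z))$ on $[1,R]$. The integrand in (6) is therefore at most

$$e^{1/4}\left|\frac{z+a}{z-a}\right|^{1/2}\le e^{1/4}\left(1+\sqrt{\frac{2R}{|z-\alpha|}}\right).$$

Over an interval of length at most $R$, the integral of $|z-\alpha|^{-1/2}$ is at most $2\sqrt{2R}$. The integral in (6) is thus at most $5e^{1/4}R<7R$.

If $\Psi(1)>0$, then $\Psi(z)/\Psi(1)$ is a convex combination of the ratios $g(z)/g(1)$, with weights $g(1)/\Psi(1)$. Jensen's inequality, (6) and $\Psi(1)\le\Lambda$ give

$$\int_1^R|F(z)|^{-1/(4R\Lambda)}\,dz\le7R.$$

If $\Psi(1)=0$, then $|F|\equiv1$ and the same bound holds. Markov's inequality completes the proof. ∎

### 7.2 Proof of Lemma 3

Let $Q$ be the Chebyshev polynomial of degree $d_0$ rescaled to $[\kappa,1/2]$. Let $\rho_0<\dots<\rho_{d_0}$ be the points of that interval where $Q$ alternates between $1$ and $-1$. Put $\omega_u=1/\rho_u-1$. Partial fractions give

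$$\frac{\prod_l(1-t/t_l)}{\prod_u(1+t\omega_u)}=\sum_u\frac{\nu_u}{1+t\omega_u},\qquad\nu_u=\frac{\prod_l\big(1+1/(t_l\omega_u)\big)}{\prod_{w\ne u}(1-\omega_w/\omega_u)}.$$

Among all choices $t_l\ge1$, the modulus $|\nu_u|$ is largest when every $t_l=1$. In that case $\nu_u$ equals

$$c_u=\prod_{w\ne u}\frac{1+\omega_u}{\omega_u-\omega_w}=\prod_{w\ne u}\frac{\rho_w}{\rho_w-\rho_u}.$$

This is the value at zero of the $u$th Lagrange basis polynomial for the nodes $\rho_0,\dots,\rho_{d_0}$. The signs of the $c_u$ alternate, as do the values $Q(\rho_u)$. Interpolating $Q$ at zero therefore gives

$$Z:=\sum_u|c_u|=|Q(0)|\le\left(\frac{1+\sqrt{2\kappa}}{1-\sqrt{2\kappa}}\right)^{d_0}\le e^{4d_0\sqrt\kappa}.$$

The first inequality is the bound $T_{d_0}(y)\le(y+\sqrt{y^2-1})^{d_0}$ at $y=(1+2\kappa)/(1-2\kappa)$. The second uses $\log\frac{1+x}{1-x}\le8x/3$ for $0\le x\le1/2$. Also $Z\ge\sum_uc_u=1$.

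Let $\Pr(U=u)=|c_u|/Z$ and $h(u)=\nu_u/|c_u|$. The law of $U$ does not depend on the $t_l$, we have $|h|\le1$, and (4) holds. ∎

### 7.3 Proof of Lemma 4

Call a node $(u,u')$ *balanced* if $\mathbb E_\theta[f\mid u,E]=\mathbb E_\theta[f\mid u',E']$ for all $\theta$. It suffices to show that an internal node is balanced exactly when all its children are.

Fix a node of length $j$. Let $\lambda_b=e^{\theta_{j+1,b}}$ be the exponentiated offsets of $V_{j+1}$, and let $\vartheta$ collect the offsets of later variables. By Bayes' rule, the law of $V_{j+1}$ given $(u,E)$ is proportional to $\lambda_b\pi_b$, where $\pi$ is the probability vector

$$\pi_b\propto p_{j+1}(b\mid u)\,\Pr\nolimits_\theta(E\mid ub).$$

Put $F_b=\mathbb E_\theta[f\mid ub,E]$ on the support of $\pi$, and $F_b=0$ elsewhere. Define $\pi'$ and $F'$ from $(u',E')$ in the same way. All four vectors depend only on $\vartheta$ and are real-analytic in it. The node is balanced exactly when, for every $\vartheta$, the following polynomial identity in $\lambda$ holds:

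$$\Big(\sum_b\lambda_b\pi_bF_b\Big)\Big(\sum_b\lambda_b\pi'_b\Big)=\Big(\sum_b\lambda_b\pi'_bF'_b\Big)\Big(\sum_b\lambda_b\pi_b\Big).\tag{7}$$

Suppose all children are balanced. At a tied node, $\pi=\pi'$ and $F=F'$. At any other node, $F$ and $F'$ equal one common constant on their supports. In both cases (7) holds.

Conversely, suppose (7) holds, and fix $\vartheta$. The nonzero linear form $\sum_b\lambda_b\pi_b$ is irreducible, so it divides one of the two factors on the left.

- If it divides the first factor, then $F$ is constant on the support of $\pi$. By (7), $F'$ equals the same constant on the support of $\pi'$.
- If it divides the second factor, then $\pi=\pi'$, since both sum to one. By (7), $F=F'$.

At a tied node, either case gives $F_b=F'_b$ on the common support, so all children are balanced. At any other node, $\pi\ne\pi'$ on a nonempty open set of $\vartheta$. The first case holds on that set, so $F_b=F'_{b'}$ there for all $b,b'$ in the respective supports. By analyticity these equalities hold for every $\vartheta$, and again all children are balanced. ∎
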